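\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}[theorem]{Remark}

\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\grade}{grade}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\tor}{t}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sg}{\mathbin{\#}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title[On modules of infinite grade over a Noetherian domain]{On modules of infinite grade over a Noetherian domain and applications to subdirect factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

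\begin{abstract}
Over any field of characteristic zero we exhibit a finitely generated two-sided \textsc{Noether}ian subalgebra $D$ of the second \textsc{Weyl} algebra and a one-dimensional module $T$ with $\Ext^i_D(T,D)=0$ for all $i\geq 0$.
Hence no bound on the grade of the common factor forces the subdirect factors of a projective module over a \textsc{Noether}ian domain to be projective.
Over a second such domain a module of infinite grade has a factor of grade $2$, the least value allowed by a result of \textsc{Barakat}.
We also extend his theorem on subdirect factors to left \textsc{Noether}ian domains whose quotient division ring has finite flat dimension, with a sharp bound on the grade.
\end{abstract}

\maketitle

\section{Introduction}

We construct examples which mark the limits of two results of \textsc{Barakat}.
They belong to his noncommutative extension of a theorem of \textsc{Napp Avelli}, \textsc{van der Put}, and \textsc{Rocha} on behavioral control \cite[Theorem~18]{NR10}.
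In this extension the role of the codimension is played by
\[
  \grade T:=\inf\{i \mid \Ext^i_R(T,R)\neq 0\}\in\N\cup\{\infty\},
\]
which he proposes as the degree of autonomy of a linear system.

\begin{theorem}[{\cite[Theorem~7.1, Proposition~7.2]{Bar13}}] \label{thm:barakat}
Let $R$ be a two-sided \textsc{Noether}ian domain, $P$ a f.g.~projective module, and $A,B\leq P$ with $A\cap B=0$.
If $T:=P/(A+B)$ has grade at least $2$ then
\begin{enumerate}
  \item the torsion-free factor of $M:=P/A$ is projective;
  \item every factor module of $T$ has grade at least $2$.
\end{enumerate}
\end{theorem}

For the usual rings of operators a larger grade gives more.
If $R$ is commutative, or of finite injective dimension on both sides, then every nonzero f.g.~module has finite grade, so $\grade T=\infty$ makes $M$ itself projective.
If $R$ is commutative or \textsc{Auslander-Gorenstein} then the grade of a module is the minimum of the grades of any submodule and of the corresponding factor (cf.~\cite[\S4]{Lev92}).
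We show that in general neither conclusion of Theorem~\ref{thm:barakat} improves in this way, even when $T$ has infinite grade.
Let $k$ be a field of characteristic zero and $A_n(k)$ the $n$-th \textsc{Weyl} algebra.

\begin{theorem} \label{thm:infinite}
Let $D\subset A_2(k)$ be the subalgebra generated by the four operators $x_i\partial_j$ and the seven monomials of degree $2$ or $3$ in $x_1,x_2$.
Then $D$ is a two-sided \textsc{Noether}ian domain.
It has a one-dimensional module $T$ on which these generators act as zero, and
\[
  \Ext^i_D(T,D)=0 \quad\text{for all } i\geq 0.
\]
\end{theorem}

The eleven generators span a \textsc{Lie} algebra, so $D$ is a factor of the enveloping algebra of a finite-dimensional \textsc{Lie} algebra.
It follows from the theorem that the little finitistic dimension of $D$ is infinite (Corollary~\ref{coro:findim}).

\begin{theorem} \label{thm:triples}
\leavevmode
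\begin{enumerate}
  \item There is a finitely generated two-sided \textsc{Noether}ian subalgebra $R\subset A_4(k)$ with an $11$-dimensional module of infinite grade which has a submodule of grade $1$ and a factor module of grade $2$.
  \item Let $a,b,c\in\{1,2,\ldots,\infty\}$.
  An exact sequence $0\to T'\to T\to T''\to 0$ of nonzero f.g.~modules of respective grades $a,b,c$ exists over some two-sided \textsc{Noether}ian domain if and only if
  \[
    b=\min(a,c) \quad\text{or}\quad c=a+1\leq b.
  \]
\end{enumerate}
\end{theorem}

A larger grade does help if the hypothesis on the ring is weakened.

\begin{theorem} \label{thm:onesided}
Let $R$ be a left \textsc{Noether}ian domain whose left quotient division ring $Q$ has finite flat dimension $h$ as a left $R$-module.
Then Theorem~\ref{thm:barakat}.(1) holds for left $R$-modules provided that $\grade T\geq\max(2,h+1)$.
For every $h\geq 1$ there is such a domain for which $\grade T=h$ does not suffice.
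\end{theorem}

Two-sided \textsc{Noether}ian domains have $h=0$.
The examples show that no absolute constant can replace the grade $2$ for one-sided \textsc{Noether}ian domains.

The absence of nonzero f.g.~modules of infinite grade is known as the \textsc{Nunke} condition or the strong \textsc{Nakayama} property (cf.~\cite{Ric19}).
The closest earlier work concerns \textsc{Artin}ian rings.
\textsc{Schulz} found a nonprojective module without self-extensions over a quasi-\textsc{Frobenius} ring \cite{Sch94}.
The recent preprint \cite{OAIa} disproves the \textsc{Auslander-Reiten} conjecture in characteristic $2$, which by \cite{AR75} yields a simple module of infinite grade over a finite-dimensional algebra.
A finite-dimensional algebra of infinite little finitistic dimension is given in \cite{OAIb}.
For related counterexamples see \cite{HSW26} (dg algebras) and \cite{Sha26} (\textsc{Gorenstein} symmetry for \textsc{Noether}ian rings).
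We know of no earlier nonzero f.g.~module of infinite grade over a \textsc{Noether}ian \emph{domain}, and our proofs use none of these examples.

Section~\ref{sec:grade} translates between subdirect products and modules of large grade.
In Section~\ref{sec:segre} we deduce Theorem~\ref{thm:infinite} from a formula for the $\Ext$-groups of certain \textsc{Segre} products.
The formula is proved in Section~\ref{sec:kuenneth}, which contains the key lemma.
Theorems~\ref{thm:triples} and~\ref{thm:onesided} are proved in Sections~\ref{sec:triples} and~\ref{sec:onesided}.

\medskip
\textbf{Convention:} Rings have a unit and domains need not be commutative.
Modules are left modules unless stated otherwise.
We have $0\in\N$, and $\otimes$ means $\otimes_k$.

\section{Grade and subdirect factors} \label{sec:grade}

In Theorem~\ref{thm:barakat} the module $P$ is the subdirect product $M\times_T N$ of $M=P/A$ and $N=P/B$.

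\begin{defn}[{\cite[Definition~3.6]{Bar13}}]
A f.g.~module $M$ is \textbf{projective up to grade $c$} if $M\cong P/A$, where $P$ is f.g.~projective and some $B\leq P$ satisfies $A\cap B=0$ and $\grade P/(A+B)\geq c$.
\end{defn}

The next lemma is a variant of \cite[Theorem~5.1]{Bar13}.
Its proof is the familiar one that idempotents extend across codimension $2$.

\begin{lemm} \label{lemm:split}
Let $R$ be a ring and $2\leq c\leq\infty$.
A f.g.~module is projective up to grade $c$ iff it is the direct sum of a projective module and a module of grade at least $c$.
\end{lemm}
\begin{proof}
Let $P,A,B$ be as in the definition and $T=P/(A\oplus B)$.
Since $\Hom(T,P)=0=\Ext^1(T,P)$, the restriction $\End(P)\to\Hom(A\oplus B,P)$ is bijective.
So the projection onto $A$ extends to a unique $\epsilon\in\End(P)$, and $\epsilon^2=\epsilon$ by uniqueness.
Then
\[
  M\cong \epsilon P/A\oplus(1-\epsilon)P
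  \quad\text{and}\quad
  T\cong \epsilon P/A\oplus(1-\epsilon)P/B,
\]
whence $\grade \epsilon P/A\geq c$.
Conversely, let $M=P_1/A\oplus P_2$ with $P_1,P_2$ f.g.~projective and $\grade P_1/A\geq c$.
Take $P=P_1\oplus P_2$ and $B=P_2$.
\end{proof}

For the module $T$ of Theorem~\ref{thm:infinite} we obtain
\[
  D^2\cong(T\oplus D)\times_{T\oplus T}(D\oplus T).
\]
The common factor has infinite grade and neither subdirect factor is projective.

For the system-theoretic reading fix an injective cogenerator $\mathcal F$.
The behavior $\Hom(T,\mathcal F)$ is nonzero if $T$ is, and its subbehaviors correspond to the factors of $T$.
If the degree of autonomy is defined by the grade, Theorem~\ref{thm:triples} provides a nonzero behavior of infinite degree whose degree \emph{drops} to $2$ when further equations are imposed.

\section{\textsc{Segre} products with the \textsc{Weyl} algebra} \label{sec:segre}

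For a $\Z$-graded module $U$ put $U(d)_l:=U_{l+d}$.
We write $\hom$ and $\ext$ for the groups formed in the category of graded modules and degree-preserving maps.
For a f.g.~graded module $M$ over a \textsc{Noether}ian graded ring and any graded module $N$ one has
\begin{equation} \label{eq:ungraded}
  \Ext^i(M,N)=\bigoplus_{d\in\Z}\ext^i(M,N(d)).
\end{equation}

Let $n\geq 2$ and grade $W:=A_n(k)$ by $\deg x_i=1$ and $\deg\partial_i=-1$.
The \textsc{Euler} operator $\theta:=\sum_i x_i\partial_i$ satisfies
\[
  \theta w=w(\theta+s) \text{ for } w\in W_s,
  \qquad \textstyle\sum_i\partial_ix_i=\theta+n.
\]
The polynomial ring $X:=k[x_1,\ldots,x_n]=W/\sum_iW\partial_i$ is a graded $W$-module.
Fix a submonoid $\Gamma\subset\N$ with finite complement and set
\[
  S:=\bigoplus_{s\in\Gamma}k\,t^s\subset k[t],
  \qquad
  D=D_\Gamma:=\bigoplus_{s\in\Gamma}W_s\subset W.
\]

\begin{lemm} \label{lemm:noetherian}
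The algebra $D$ is generated by the $x_i\partial_j$ and the monomials $x^\alpha$ with $|\alpha|$ in a given generating set of $\Gamma$.
Every subalgebra of finite codimension in $D$, including $D$, is a finitely generated two-sided \textsc{Noether}ian domain.
\end{lemm}
\begin{proof}
Filter $W$ by the total degree in $x$ and $\partial$, so that $\gr W=k[x,\xi]$.
Then $\gr D$ is spanned by the $x^\alpha\xi^\beta$ with $|\alpha|-|\beta|\in\Gamma$.
Each of them is a product of factors $x_i\xi_j$ and a monomial in $x$ whose degree lies in $\Gamma$.
This proves the first claim and shows that $\gr D$ is finitely generated.
If $R\subset D$ has finite codimension then so has $\gr R\subset\gr D$.
By the \textsc{Artin-Tate} lemma the commutative algebra $\gr R$ is finitely generated.
Hence $R$ is finitely generated and \textsc{Noether}ian on both sides.
\end{proof}

The \textbf{\textsc{Segre} product} of a graded $S$-module $V$ and a graded $W$-module $U$ is the graded $D$-module
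\[
  V\sg U:=\bigoplus_l V_l\otimes U_l,
  \qquad w(v\otimes u):=t^sv\otimes wu \quad (w\in W_s,\ s\in\Gamma).
\]
It is exact in each argument, and $S(d)\sg W(d)=D(d)$.

\begin{theorem} \label{thm:formula}
Let $V$ be a f.g.~graded $S$-module with $V_l=0$ for $l<0$.
For all $i$ and $d$ the vector space $\ext^i_D(V\sg X,D(d))$ is isomorphic to
\[
  \bigl(\ext_S^{i-n}(V,S(d))\otimes X_{d-n}\bigr)
  \oplus
  \bigl(\ext_S^{i-2n+1}(V,S(d))\otimes X_{-d}\bigr).
\]
In particular, $V\sg X$ has infinite grade if all $\Ext^p_S(V,S)$ are concentrated in the degrees $1,\ldots,n-1$.
\end{theorem}

We postpone the proof to Section~\ref{sec:kuenneth} and draw the consequences first.

\begin{coro} \label{coro:family}
Let $e\geq1$, $n=2e$, $\Gamma=\langle 2,2e+1\rangle$, and $V=S/(t^{2e},t^{2e+1})$.
Then the $D$-module $V\sg X=X_0\oplus X_2\oplus\cdots\oplus X_{2e-2}$ has infinite grade.
\end{coro}
\begin{proof}
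Let $\Pi=k[u,v]$ with $\deg u=2$ and $\deg v=2e+1$.
Then $S=\Pi/(u^{2e+1}-v^2)$ and $V=\Pi/(u^e,v)$.
By the \textsc{Koszul} complex the only nonzero $\Ext^p_\Pi(V,\Pi)$ is $\Ext^2_\Pi(V,\Pi)\cong V(4e+1)$.
The relation of $S$ has degree $4e+2$, so the change of rings lemma of \textsc{Rees} gives
\[
  \Ext^p_S(V,S)\cong\Ext^{p+1}_\Pi(V,\Pi)(-4e-2).
\]
This is $V(-1)$ for $p=1$ and zero otherwise.
The degrees of $V(-1)$ are $1,3,\ldots,n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Take $e=1$ in Corollary~\ref{coro:family}.
By Lemma~\ref{lemm:noetherian} the ring $D_{\langle2,3\rangle}$ has the stated generators and is a two-sided \textsc{Noether}ian domain.
The generators annihilate $T=V\sg X=X_0$.
\end{proof}

\begin{coro} \label{coro:findim}
The domain $D$ of Theorem~\ref{thm:infinite} has f.g.~left and right modules of every finite projective dimension.
\end{coro}
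\begin{proof}
Let $F$ be a resolution of $T$ by f.g.~free modules.
Its dual $0\to F_0^*\to F_1^*\to\cdots$ is exact.
The map $F_0^*\to F_1^*$ does not split, since otherwise $F_1\to F_0$ would be onto.
So for $p\geq1$ the cokernel of $F_{p-1}^*\to F_p^*$ is a right module of projective dimension exactly $p$.
The anti-automorphism $x_i\mapsto x_i$, $\partial_i\mapsto-\partial_i$ preserves $D$ and exchanges the sides.
\end{proof}

\section{A \textsc{K\"unneth} formula} \label{sec:kuenneth}

The model for this section is the \textsc{K\"unneth} formula of \textsc{Goto} and \textsc{Watanabe} for the local cohomology of commutative \textsc{Segre} products \cite{GW78}.
We use two known devices from the theory of torus quotients: the splicing of two \textsc{Koszul} complexes (cf.~\cite{VdB04}) and the translation principle for the bimodules $W_s$ (cf.~\cite{MV98}).

The algebra $W$ is free on both sides over $k[\partial]$ and over $k[x]$.
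So the \textsc{Koszul} complexes of the right multiplications by the $\partial_i$ and by the $x_i$ give exact sequences of graded modules
\begin{gather}
  0\to W(n)\to W(n-1)^n\to\cdots\to W(1)^n\to W\to X\to 0, \label{eq:kos1}\\
  0\to W\to W(1)^n\to\cdots\to W(n-1)^n\to W(n)\to\Delta(n)\to 0, \label{eq:kos2}
\end{gather}
where $\Delta:=W/\sum_iWx_i$ lives in degrees $\leq0$.
Composing through $W(n)$ we get a complex
\[
  K:\quad 0\to W\to\cdots\to W(n-1)^n\to W(n-1)^n\to\cdots\to W\to 0
\]
in the homological degrees $2n-1,\ldots,0$.
Its terms are finite sums of modules $W(s)$ with $0\leq s<n$.
Its only homology is $H_0(K)=X$ and $H_{n-1}(K)=\Delta(n)$.

On any graded module over $D$ or $W$ let $z$ be the map which acts in degree $l$ as $\theta-l$.
It is a module endomorphism and commutes with all degree-preserving homomorphisms.
Thus the groups $\hom$ and $\ext^i$ over these two rings are $k[z]$-modules, and $z$ may be applied in either argument.
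On $V\sg U$ it acts through $U$, and on $X$ it is zero.
We write $(-)_\loc$ for the localization at the maximal ideal $(z)$ of $k[z]$.

\begin{theorem} \label{thm:kuenneth}
Let $V$ be as in Theorem~\ref{thm:formula}, $V'$ a graded $S$-module, and $U$ a graded $W$-module.
Then
\[
  \ext^i_D(V\sg X,V'\sg U)\cong
  \bigoplus_{p+q=i}\ext^p_S(V,V')\otimes H^q(\hom_W(K,U))_\loc .
\]
\end{theorem}

The key point is that $K$ does not involve $W(n)$, so that the following lemma applies to all of its terms.

\begin{lemm} \label{lemm:key}
Let $j\geq0$, $0\leq s<n$, and $N=V'\sg U$.
For $Y=W(s)$ we have $\ext^i_D(S(-j)\sg Y,N)_\loc=0$ for all $i>0$, and the natural map
\[
  \hom_S(S(-j),V')\otimes\hom_W(Y,U)_\loc\to\hom_D(S(-j)\sg Y,N)_\loc,
  \quad \varphi\otimes\psi\mapsto\varphi\sg\psi,
\]
is bijective.
\end{lemm}
\begin{proof}
Both assertions hold for $Y=W(-j)$.
Indeed, $S(-j)\sg W(-j)=D(-j)$ is free, and before localization the map is the identity of $V'_j\otimes U_j$.

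Put $m=j+s$.
For $\mathbf i\in\{1,\ldots,n\}^m$ let $\partial_{\mathbf i}=\partial_{i_1}\cdots\partial_{i_m}$ and $x_{\mathbf i}=x_{i_1}\cdots x_{i_m}$.
For every polynomial $g$ we have $\sum_i\partial_i\,g(\theta)\,x_i=(\theta+n)g(\theta+1)$.
By induction
\[
  \sum_{\mathbf i}\partial_{\mathbf i}x_{\mathbf i}=\prod_{r=0}^{m-1}(\theta+n+r).
\]
The right multiplications by the $\partial_{\mathbf i}$ and by the $x_{\mathbf i}$ define degree-preserving maps
\[
  W(s)\to W(-j)^{n^m}\to W(s).
\]
On $W(s)$ the map $z$ is the right multiplication by $\theta+s$.
Hence the composition is
\[
  f(z)=\prod_{r=0}^{m-1}(z+n-s+r).
\]
As $s<n$ and $k$ has characteristic zero, $f(0)\neq0$.
All functors of $Y$ in the statement are $k[z]$-linear, and $f(z)$ is invertible on their values.
So their values at $W(s)$ are retracts of their values at $W(-j)^{n^m}$, compatibly with the natural map.
Both assertions pass to retracts.
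\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kuenneth}]
Choose a resolution $G$ of $V$ whose terms are finite sums of modules $S(-j)$ with $j\geq0$.
Since $\Delta(n)$ lives in negative degrees, $G_p\sg\Delta(n)=0$.
So $G_p\sg K$ resolves $G_p\sg X$, and the total complex of $G\sg K$ resolves $V\sg X$.

Let $N=V'\sg U$.
The right derived functors of $\hom_D(-,N)_\loc$ are the $\ext^i_D(-,N)_\loc$.
By Lemma~\ref{lemm:key} the terms of our resolution are acyclic for this functor, and applying the functor yields the complex
\[
  \hom_S(G,V')\otimes\hom_W(K,U)_\loc .
\]
Its cohomology is therefore $\ext^i_D(V\sg X,N)_\loc$.
Here the localization can be omitted, because $z$ is zero on $V\sg X$.
The \textsc{K\"unneth} formula over $k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Take $V'=S(d)$ and $U=W(d)$.
Evaluation at $1$ identifies $\hom_W(W(s),W(d))$ with $W_{d-s}$, and $z$ becomes the left multiplication by $\theta+s$.
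The free resolutions \eqref{eq:kos1} and \eqref{eq:kos2} dualize to the \textsc{Koszul} complexes of the left multiplications by the $\partial_i$ and by the $x_i$.
These give the exact sequences
\begin{gather*}
  0\to W_d\to W_{d-1}^n\to\cdots\to W_{d-n+1}^n\to W_{d-n}\to
    \bigl(W/\textstyle\sum_i\partial_iW\bigr)_{d-n}\to0,\\
  0\to W_{d-n}\to W_{d-n+1}^n\to\cdots\to W_{d-1}^n\to W_d\to
    \bigl(W/\textstyle\sum_ix_iW\bigr)_d\to0.
\end{gather*}
The complex $\hom_W(K,W(d))$ arises by composing through $W_{d-n}$.
So its only cohomology is
\[
  H^n=\bigl(W/\textstyle\sum_i\partial_iW\bigr)_{d-n}\cong X_{d-n},
  \qquad
  H^{2n-1}=\bigl(W/\textstyle\sum_ix_iW\bigr)_d\cong X_{-d}.
\]
On these spaces $z$ acts as the left multiplication by $\sum_i\partial_ix_i$ and by $\sum_ix_i\partial_i$, respectively, hence as zero.
They are thus unchanged by localization, and Theorem~\ref{thm:kuenneth} gives the formula.
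It vanishes for $1\leq d\leq n-1$, so the last assertion follows from \eqref{eq:ungraded}.
\end{proof}

\section{Which grades occur in a short exact sequence?} \label{sec:triples}

We now shrink the ring so that the grade of a submodule falls to $1$ while the grade of the whole module stays infinite.
Take $e=2$ in Corollary~\ref{coro:family}.
Then $D=D_{\langle2,5\rangle}\subset A_4(k)$, and $T=V\sg X=X_0\oplus X_2$ has dimension $11$ and infinite grade.
Let $T':=k(-2)\sg X=X_2\leq T$.

\begin{lemm} \label{lemm:orthogonal}
$\Ext^i_D(T,T')=0$ for all $i\geq0$.
\end{lemm}
\begin{proof}
The map $z$ is zero on $T$ and is the scalar $d$ on $T'(d)$.
Hence $\ext^i_D(T,T'(d))=0$ for $d\neq0$.
The module $V=S/(t^4,t^5)$ has a graded free resolution $G$ with $G_0=S$ and all other terms generated in degrees $\geq4$.
So $\hom_S(G,k(-2))=0$, and Theorem~\ref{thm:kuenneth} with $U=X$ settles the case $d=0$.
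\end{proof}

We need the following form of \textsc{Milnor} patching \cite[Theorems~2.1 and~2.3]{Mil71}.
Let $I$ be an ideal of a ring $D$, and $R\subset D$ the preimage of a subring $\Lambda\subset D/I$.
Let $F$ and $C$ be f.g.~projective modules over $D$ and $\Lambda$, with an isomorphism $F/IF\cong(D/I)\otimes_\Lambda C$.
Then $F':=F\times_{F/IF}C$ is a f.g.~projective $R$-module, and the natural maps $D\otimes_RF'\to F$ and $F'/IF'\to C$ are isomorphisms.

\begin{proof}[Proof of Theorem~\ref{thm:triples}.(1)]
Let $I$ be the annihilator of $T'$ in $D$.
The operators $x^\alpha\partial^\beta$ with $|\alpha|=|\beta|=2$ act on $X_2$ as nonzero multiples of the matrix units.
So $\bar D:=D/I=\End_k(X_2)$ is the algebra of $10\times10$ matrices.
Put
\[
  R:=k+I.
\]
By Lemma~\ref{lemm:noetherian} this is a finitely generated two-sided \textsc{Noether}ian domain.

Let $F$ be a resolution of $T$ by f.g.~free $D$-modules.
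The complex $\Hom_{\bar D}(F/IF,T')$ is exact by Lemma~\ref{lemm:orthogonal}.
Since $T'$ is the simple $\bar D$-module, $F/IF$ is exact, also in degree $0$.
By induction on the degree the $k$-dimensions of its modules of cycles are divisible by $\dim_k\bar D$, so these modules are free.
Consequently $F/IF\cong\bar D\otimes C$ for an exact complex $C$ of finite-dimensional $k$-spaces.

Let $F'\subset F$ be the preimage of $1\otimes C$.
By patching it is a complex of projective $R$-modules with $D\otimes_RF'\cong F$ and $F'/IF'\cong C$.
The quotient $F/F'\cong(\bar D/k)\otimes C$ is exact, so $F'$ resolves the $R$-module $T$.
Since $I$ annihilates $D/R$ we have a short exact sequence of complexes
\[
  0\to\Hom_R(F',R)\to
  \underbrace{\Hom_R(F',D)}_{\cong\,\Hom_D(F,D)}\to
  \underbrace{\Hom_R(F',D/R)}_{\cong\,\Hom_k(C,D/R)}\to0.
\]
The middle and right complexes are exact.
Hence $T$ has infinite grade over $R$.

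As $I\neq0$ and $D$ is a domain, $\Hom_R(T',D)=0$.
So $\Hom_R(T',R)=0$, and $\Hom_R(T',D/R)$ embeds into $\Ext^1_R(T',R)$.
Both $T'$ and $D/R$ are nonzero modules over the field $R/I=k$, so $\Hom_R(T',D/R)\neq0$.
Thus $T'$ has grade $1$ over $R$.
For $T'':=T/T'$ the long exact sequence gives $\Hom_R(T'',R)=0$ and $\Ext^{i+1}_R(T'',R)\cong\Ext^i_R(T',R)$.
Hence $T''$ has grade $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triples}.(2)]
The long exact sequence gives
\[
  b\geq\min(a,c),\qquad c\geq\min(b,a+1),\qquad a\geq\min(b,c-1).
\]
Suppose $b>\min(a,c)$.
The second inequality rules out $c\leq a$.
So $a<c$ and $a<b$, and the third one yields $c=a+1\leq b$.

For the converse keep $R,T',T,T''$ from part~(1).
Work over $R[y_1,\ldots,y_m]$, with $m$ at least as large as the finite values among $a,b,c$.
For a f.g.~$R$-module $N$ and $0\leq j\leq m$ put $N_j:=N\otimes k[y_1,\ldots,y_m]/(y_1,\ldots,y_j)$.
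Tensoring free resolutions shows that $\grade N_j=\grade N+j$.
Thus each of the grades $a,b,c$ is attained by $T_0$ or by some $T'_j$.
A split sequence now realizes the case $b=\min(a,c)$.
In the remaining case $a$ is finite and $c=a+1\leq b$.
The sequence $0\to T'_{a-1}\to T_{a-1}\to T''_{a-1}\to0$ has the grades $a,\infty,a+1$.
Add a direct summand of grade $b$ to its first two terms.
\end{proof}

\section{One-sided \textsc{Noether}ian domains} \label{sec:onesided}

A left \textsc{Noether}ian domain $R$ has a left quotient division ring $Q$.
The functor $Q\otimes_R-$ is exact, and the kernel of $M\to Q\otimes_RM$ is the torsion submodule $\tor(M)$.
As a \emph{left} module $Q$ need not be flat.
Our examples are multivariate versions of the classical skew polynomial ring over a field with a nonsurjective endomorphism.

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
Let $M$ be projective up to grade $\max(2,h+1)$.
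By Lemma~\ref{lemm:split} we have $M\cong P'\oplus T_1$ with $P'$ projective and $\grade T_1>h$.
Since $T_1$ has a resolution by f.g.~free modules, $\Ext^i(T_1,F)\cong\Ext^i(T_1,R)\otimes_RF=0$ for every flat module $F$ and all $i\leq h$.
Dimension shifting along a flat resolution of $Q$ of length $h$ gives $\Hom(T_1,Q)=0$.
So $Q\otimes_RT_1=0$ and $M/\tor(M)\cong P'$.

Now fix $h\geq1$.
Let $L=k(t_1,\ldots,t_h)$, and let $\sigma_i$ be the $k$-endomorphism of $L$ which squares $t_i$ and fixes the other variables.
Note that
\begin{equation} \label{eq:basis}
  L=\sigma_i(L)\oplus t_i\sigma_i(L).
\end{equation}
Let $R=\bigoplus_{\gamma\in\N^h}Ly^\gamma$, where the $y_i$ commute and $y_i\lambda=\sigma_i(\lambda)y_i$ for $\lambda\in L$.
Leading terms with respect to a monomial order show that $R$ is a domain.
The leading exponents of a left ideal form an upward closed subset of $\N^h$.
So $R$ is left \textsc{Noether}ian by \textsc{Dickson}'s lemma and division with remainder.

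\emph{The module.}
Put $R_i=k(t_i)[y_i;\sigma_i]$, and let $C^{(i)}$ be the complex in degrees $1,0$ given by the injective map
\[
  R_i\to R_i^2,\qquad r\mapsto(ry_i,\,rt_iy_i).
\]
The field $L$ is the quotient field of $L':=k(t_1)\otimes\cdots\otimes k(t_h)$, and $R=L\otimes_{L'}(R_1\otimes\cdots\otimes R_h)$.
Hence
\[
  C:=L\otimes_{L'}\bigl(C^{(1)}\otimes\cdots\otimes C^{(h)}\bigr)
\]
is a finite free resolution of the $R$-module $M:=H_0(C)$.
Its \textsc{Euler} characteristic gives $\dim_QQ\otimes_RM=(2-1)^h=1$.

\emph{Its grade.}
The complex $\Hom_R(C,R)$ is the total complex of a cube with $R^{2^{h-|J|}}$ at the vertex $J\subset\{1,\ldots,h\}$, in cohomological degree $|J|$.
The maps in direction $i$ are sums of copies of $(r,r')\mapsto y_ir+t_iy_ir'$.
By \eqref{eq:basis} this map sends $(Ly^\gamma)^2$ bijectively onto $Ly^{\gamma+e_i}$, where $e_i$ is the $i$-th unit vector.
The cube is the direct sum, over $\gamma\in\N^h$, of the subcubes whose entries at $J$ lie in $Ly^{\gamma-\sum_{i\notin J}e_i}$, read as zero if an exponent is negative.
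If $\gamma_i>0$ then all maps of this subcube in direction $i$ are bijective, so its total complex is exact.
For $\gamma=0$ there remains one copy of $L$ in degree $h$.
Hence $\grade M=h$.

Write $M=P/A$ with $P$ f.g.~free and take $B=0$, so that $T=M$ has grade $h$.
The module $M/\tor(M)$ is nonzero and has zero dual.
It is therefore not projective.

\emph{The flat dimension of $Q$.}
Since $\Hom(M,Q)\neq0$, the dimension shifting above shows that this dimension is at least $h$.
It remains to bound the left global dimension of $R$ by $h$.
The ring $R$ is built from $L$ in $h$ steps $E\subset E'=E[y_i;\sigma_i]$, and $E'$ is free as a right $E$-module by \eqref{eq:basis}.
Since $E'$ is the tensor algebra of the $E$-bimodule $Ey_i$, every $E'$-module $N$ has the standard presentation
\[
  0\to E'\otimes_E(Ey_i\otimes_EN)\to E'\otimes_EN\to N\to0.
\]
Induction from $E$ to $E'$ preserves projective resolutions.
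So each step raises the left global dimension by at most one.
\end{proof}

\begin{rmrk}
The ring in the last proof depends on $h$.
We do not know whether a left \textsc{Noether}ian domain can have a f.g.~module of infinite grade which is not torsion.
By the first part of the proof its quotient division ring would have infinite flat dimension.
Over a two-sided \textsc{Noether}ian domain such a module cannot exist \cite[Corollary~6.2]{Bar13}.
\end{rmrk}

\begin{thebibliography}{HSW26}

\bibitem[AR75]{AR75}
M.~Auslander and I.~Reiten, \emph{On a generalized version of the Nakayama conjecture}, Proc. Amer. Math. Soc. \textbf{52} (1975), 69--74.

\bibitem[Bar13]{Bar13}
M.~Barakat, \emph{On subdirect factors of a projective module and applications to system theory}, arXiv:1305.0058.

\bibitem[GW78]{GW78}
S.~Goto and K.~Watanabe, \emph{On graded rings, I}, J. Math. Soc. Japan \textbf{30} (1978), 179--213.

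\bibitem[HSW26]{HSW26}
M.~Hu, V.~Shende, and D.~Wang, \emph{A proper dg algebra which does not cogenerate}, arXiv:2609.34193.

\bibitem[Lev92]{Lev92}
T.~Levasseur, \emph{Some properties of non-commutative regular graded rings}, Glasgow Math. J. \textbf{34} (1992), 277--300.

\bibitem[Mil71]{Mil71}
J.~Milnor, \emph{Introduction to algebraic $K$-theory}, Ann. of Math. Studies, vol.~72, Princeton University Press, 1971.

\bibitem[MV98]{MV98}
I.~M. Musson and M.~Van~den Bergh, \emph{Invariants under tori of rings of differential operators and related topics}, Mem. Amer. Math. Soc. \textbf{136} (1998), no.~650.

\bibitem[NR10]{NR10}
D.~Napp Avelli and P.~Rocha, \emph{Autonomous multidimensional systems and their implementation by behavioral control}, Systems Control Lett. \textbf{59} (2010), 203--208.

\bibitem[OAIa]{OAIa}
OpenAI, \emph{An explicit counterexample to the Auslander-Reiten conjecture}, preprint, September 2026, \url{https://github.com/openai/math}.

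\bibitem[OAIb]{OAIb}
OpenAI, \emph{An algebra of infinite little finitistic dimension}, preprint, September 2026, \url{https://github.com/openai/math}.

\bibitem[Ric19]{Ric19}
J.~Rickard, \emph{Unbounded derived categories and the finitistic dimension conjecture}, Adv. Math. \textbf{354} (2019), arXiv:1804.09801.

\bibitem[Sch94]{Sch94}
R.~Schulz, \emph{A non-projective module without self-extensions}, Arch. Math. \textbf{62} (1994), 497--500.

\bibitem[Sha26]{Sha26}
L.~Shaul, \emph{Gorenstein symmetry can fail for noetherian rings}, arXiv:2611.32871.

\bibitem[VdB04]{VdB04}
M.~Van~den Bergh, \emph{Non-commutative crepant resolutions}, The legacy of Niels Henrik Abel, Springer, 2004, pp.~749--770.

\end{thebibliography}

\end{document}
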